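# THE RUSSIAN METHOD WITH A TOLERANCE: LOWER BOUNDS FOR FACET IDENTIFICATION AND b-MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Padberg and Rao showed that a bounded integer program is polynomially solvable exactly when a violated facet can be found in polynomial time. Their version of the ellipsoid method, however, asks for an inequality violated by more than a tolerance $1/h$. For inequalities with coprime integer coefficients we prove that this task can be NP-hard for polynomially solvable problems, and we determine by what factor the tolerance must be loosened, unless P = NP.

For polynomially solvable zero-one independence systems in $n$ variables the worst-case factor is $n^{n/2}$, up to $2^{O(n)}$. For Edmonds' b-matching system on $m$ nodes and $n$ edges, the factor $n+m$ of Padberg and Rao is optimal up to a constant. Assuming the Unique Games Conjecture, the threshold is asymptotically $(n+m)/2$.

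A most violated facet of the matching polytope is NP-hard to find, even at a nonnegative point satisfying the degree constraints. Finally, for every fixed integer $h\ge1$, Edmonds' linear program becomes NP-hard when $1/h$ is added to all right-hand sides, including those of the sign constraints.

## RESUME.

Nous montrons que la recherche d'une inégalité à coefficients entiers premiers entre eux, violée de plus de $1/h$, peut être NP-difficile pour un problème polynomial. Pour les b-couplages, le facteur de perte $n+m$ de Padberg et Rao est optimal à une constante près si P ≠ NP. En admettant aussi la conjecture des jeux uniques, le seuil est asymptotiquement $(n+m)/2$. Le programme linéaire d'Edmonds devient NP-difficile lorsqu'on ajoute $1/h$ à tous ses seconds membres, contraintes de signe comprises.

## 0. INTRODUCTION.

In this paper we study the constraint identification step of the Russian (or ellipsoid) method as formulated by Padberg and Rao [14]. Consider the problem

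$$\max\{px \mid x\in P_I\},\qquad P_I=\{x\in\mathbb R^n\mid Ax\le b\},\tag{P1}$$

where $P_I$ is the convex hull of the solutions of a bounded integer program. The system $Ax\le b$ is integral and may have exponentially many rows $(a^i,b_i)$. We call $a^iy-b_i$ the *excess* of row $i$ at $y$. If $P_I$ is full-dimensional, its *primitive system* consists of its facet-defining inequalities, each written with coprime integers.

The main theorem of [14] equates polynomial solvability of (P1) with the ability to find a facet of positive excess; see also [6], [8]. Step 1 of the algorithm in [14] requires more, namely the case $\rho=1$ of the following problem.

**Tolerance Identification Problem with loss $\rho$:** *Given a rational vector $y$ and an integer $h\ge1$, either exhibit a row whose excess at $y$ is greater than $1/h$, or declare correctly that no excess is greater than $\rho/h$.*

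Theorem 2.3 of [14] is justified there by the assertion that polynomial facet identification makes Step 1 polynomial. For b-matching, Section 4 of [14] introduces the program in which every right-hand side is raised by $1/h$. It then handles negative edge values by setting them to zero, at the price of a loss $n+m$. We ask how far these steps can be improved.

The answers are as follows. Here $\Xi=n^{n/2}$ is the coefficient bound of [14] for zero-one problems, $c>0$ is an absolute constant, and a graph has $m$ nodes and $n$ edges. "NP-hard" permits Turing reductions.

| System | Polynomial with loss | NP-hard with loss |
|---|---|---|
| Primitive system of a full-dimensional, polynomially solvable zero-one independence system | $(n+1)\Xi$ | $\Xi/5^n$, for a suitable family |
| Primitive system of the matching polytope, $y\ge0$ | $(m-1)/2$ | $cm$ |
| Edmonds' b-matching system | $1+(n+m)/2$ | $c(n+m)$; under the Unique Games Conjecture, $(\frac12-\eta)(n+m)$ for each fixed $\eta>0$ |

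Sections 1, 2 and 3 prove the three lines of the table. The upper bounds come from the procedures of Padberg and Rao, and our contribution is the lower bounds. In Section 4 we show that the relaxed matching program is itself NP-hard: its value encodes the fractional chromatic number of an arbitrary graph.

Thus, unless P = NP, the assertion about Step 1 fails for the primitive system, already for matchings. The equivalence theorem itself remains true; see [7]. Our lower bounds concern the usual scaling of the inequalities, and Remark 4.5 explains why a scaling has to be specified.

Minimum cut problems with negative edges are known to be hard under severe restrictions, see McCormick, Rao and Rinaldi [11]. Nägele, Nöbel and Zenklusen [13] recently showed that a proposed relaxation of the polynomially solvable odd-red matching problem is hard to separate. In our examples the system describes $P_I$ exactly and its separation problem is easy. We know of no earlier lower bound for the loss or for the relaxed matching program.

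We use the large facet coefficients of Alon and Vu [1] in Section 1. The connected-subgraph problem in Section 2 is a relative of the net worth problem of [5]. The proof of Theorem 3.3 borrows the recursion on partial cuts from Trevisan [18] and is related to the hardness of sparsest cut [2], [10]. The hardness of weighted fractional colouring goes back to [6].

## 1. TOLERANCE IDENTIFICATION FOR BOUNDED INTEGER PROGRAMS.

In this section $P_I$ is the full-dimensional polytope of a zero-one independence system. Its primitive system consists of the rows $-x_j\le0$ and of rows with $b_i\ge1$ and $0\le a^i_j\le b_i$. Let $\bar b=\max_i b_i$. Theorem 1.6 of [14] gives $\bar b\le\Xi$.

**Proposition 1.1:** *If (P1) is polynomially solvable, then tolerance identification for the primitive system is polynomial with loss $(n+1)\bar b$. For $y\ge0$ it is polynomial with loss $\bar b$.*

**Proof:** Let $y\ge0$. Lemmas 3.1 and 3.4 of [14], with the origin as base point, find in polynomial time a row maximizing $a^iy/b_i$ among the rows with $b_i>0$. Write the maximum as $1+\theta$. If $\theta>1/h$, this row has excess $b_i\theta>1/h$. Otherwise every excess is at most $\bar b/h$.

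For general $y$, we first check that $y_j\ge-1/h$ for all $j$. We then compute $\theta$ for the positive part $y^+$. For the rows with $b_i>0$ we have
$$a^iy^+-nb_i/h\le a^iy\le a^iy^+.$$
If $\theta>(n+1)/h$, the maximizing row has excess greater than $1/h$ at $y$. Otherwise every excess is at most $(n+1)\bar b/h$. ∎

For the lower bound we use the explicit construction of Alon and Vu [1]; see [19, Corollary 26]. In time polynomial in $N$ it gives a list $\mathcal T$ of $N$ affinely independent points of $\{0,1\}^N$. These span a hyperplane $ax=a_0$ whose coprime integer coefficients satisfy

$$\max_j|a_j|\ge N^{N/2}\,2^{-2N-o(N)}.\tag{1.1}$$

**Theorem 1.2:** *There is a polynomially solvable family of full-dimensional zero-one independence systems for whose primitive systems tolerance identification with loss $\max(1,\Xi/5^n)$ is NP-hard. This holds for every fixed $h\ge1$.*

**Proof:** An instance consists of a Boolean formula $\varphi$ in $k$ variables and a nonempty list $\mathcal T\subseteq\{0,1\}^N$. Call a truth assignment *marked* if it satisfies $\varphi$ and makes an even number of variables true. We identify an assignment with the incidence vector of its $k$ true literals.

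The zero-one variables are $t$, one variable $z_\ell$ for each of the $2k$ literals, and $x_1,\dots,x_N$. Thus $n=N+2k+1$. A point $(t,z,x)$ is feasible if

$$t+z_\ell+z_{\bar\ell}\le1\quad\text{for every literal }\ell\tag{1.2}$$

and if, whenever $z$ is a marked assignment, $x\le x'$ holds for some $x'\in\mathcal T$. This is an independence system containing all unit vectors.

To solve (P1) we may assume $p\ge0$. Choose the more profitable literal of each variable, and call the resulting assignment $z^*$.

- If $z^*$ is unmarked, the better of $(1,0,\mathbf 1)$ and $(0,z^*,\mathbf 1)$ is optimal.
- If $z^*$ is marked, the $k$ assignments $z'$ obtained by flipping one variable are unmarked. Any feasible $z\ne z^*$ earns no more than one of these $z'$. Hence an optimum occurs among $(1,0,\mathbf 1)$, the points $(0,z',\mathbf 1)$, and the points $(0,z^*,x')$ with $x'\in\mathcal T$.

So (P1) is polynomially solvable.

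Now let $\varphi$ be given. After adding dummy variables, $k$ is large and $\varphi$ is satisfiable if and only if a marked assignment exists. Take $N=k^2$ and the list $\mathcal T$ of (1.1). By complementing coordinates we arrange that $a\ge0$. Put $L=a\mathbf 1-a_0$. The hyperplane is not of the form $x_j=1$, so for each $j$ some point of $\mathcal T$ has $x_j=0$. Therefore, for large $k$,
$$L\ge\max_ja_j\ge\Xi/5^n.$$
Let $y$ be the point with $t=1$, $x=\mathbf 1$ and all $z_\ell=1/(2h)$.

If no assignment is marked, $P_I$ is the product of a cube and a pyramid over a product of triangles. It is described by (1.2) and the bounds. Every excess at $y$ is then at most $1/h$.

If $z^*$ is a marked assignment, consider the inequality

$$ax+L\sum_{\ell\in z^*}z_\ell+L(k-1)t\le a_0+Lk.\tag{1.3}$$

It holds at the feasible points with $z=z^*$. At all other feasible points the left side is at most $a\mathbf 1+L(k-1)=a_0+Lk$. Hence (1.3) is valid. It is tight at the following feasible points:

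- the $N$ points $(0,z^*,x')$ with $x'\in\mathcal T$;
- the $k$ points with $t=0$, $x=\mathbf 1$ and one literal of $z^*$ dropped;
- the $k$ points with $t=0$, $x=\mathbf 1$ and one variable of $z^*$ flipped;
- the point $(1,0,\mathbf 1)$.

Each point after the first $N$ violates one of the equations $z_\ell=1$, $z_{\bar\ell}=0$, $t=0$ that all its predecessors satisfy. So these $n$ points are affinely independent. Since $a$ has coprime entries, (1.3) belongs to the primitive system. Its excess at $y$ is $Lk/(2h)>\Xi/(5^nh)$, and the theorem follows. ∎

**Remark 1.3:** If $P_I$ is accessible only through an optimization routine, no complexity assumption is needed. The routine above tests only one assignment per call for being marked. Suppose a deterministic algorithm makes fewer than $2^{k-1}$ calls when no assignment is marked. Then some even assignment is never tested, and marking it changes none of the answers. Hence loss $\Xi/5^n$ requires at least $2^{k-1}$ calls.

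## 2. MOST VIOLATED FACETS OF THE MATCHING POLYTOPE.

Let $G$ be a graph with $m$ nodes and $n$ edges. For a node set $W$, let $E(W)$ be the set of edges inside $W$ and $\delta(W)$ the set of edges leaving it. Edmonds' system for b-matchings with degree bounds $d$ and capacities $u$, see [3], [14], is

$$x(\delta(v))\le d_v,\qquad x_e\le u_e,\qquad -x_e\le0,\tag{2.1}$$

$$x(E(W))+x(T)\le\tfrac12\bigl(d(W)+u(T)-1\bigr),\tag{2.2}$$

where $T\subseteq\delta(W)$ and $d(W)+u(T)$ is odd.

All our hard instances are simple graphs with $d_v=1$ and $u_e=4$. The capacities are then inactive and $P_I$ is the ordinary matching polytope. In (2.2) the set $W$ has odd cardinality, and each edge of $T$ adds 2 to the right side. We call (2.2) with $T=\emptyset$ the *row of $W$*.

By the theorem of Pulleyblank and Edmonds [17], the primitive system consists of the sign constraints, certain degree constraints, and the rows of those $W$ with $|W|\ge3$ that induce a 2-connected factor-critical subgraph. (Factor-critical means that deleting any one node leaves a graph with a perfect matching.)

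We first build a point at which the excesses are the values of a prescribed quadratic function. Let $F$ be a simple graph on the nodes $1,\dots,k$. Add a *core* $R=\{r_0,r_1,r_2\}$, and for each $i$ add a node $i'$ and the edges $r_1i$, $ii'$, $i'r_2$. There are two versions:

- in $G_3(F)$ the core is a triangle;
- in $G_1(F)$ the core is a single node $r_0=r_1=r_2$.

For $I\subseteq\{1,\dots,k\}$ let $W_I=R\cup\{i,i'\mid i\in I\}$. Consider a rational function

$$q(I)=q_0+\sum_{i\in I}q_i+\sum_{ij\in E(F),\ i,j\in I}q_{ij},\tag{2.3}$$

with $q_0=0$ in the case of $G_1(F)$. Let $\|q\|$ be the sum of the absolute values of its coefficients. Let $\zeta$ be the edge vector with entries $q_i$ on $ii'$, $q_{ij}$ on $ij$, $q_0$ on $r_1r_2$ (if this edge is present), and zero elsewhere.

For each node $v$ we define a matching $M_v$ that misses only $v$.

- For $r\in R$, the matching $M_r$ consists of all edges $ii'$.
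- $M_i$ consists of $i'r_2$ and all $jj'$ with $j\ne i$.
- $M_{i'}$ consists of $r_1i$ and all $jj'$ with $j\ne i$.

In $G_3(F)$ each of these is completed by the edge joining the two remaining core nodes. Let $x^0$ be the average of the $m$ incidence vectors.

**Lemma 2.1:** *Let $h\ge m\|q\|$ and $y=x^0+\zeta/h$. At $y$ the row of $W_I$ has excess $q(I)/h$, and the sign constraint of an edge $ij$ of $F$ has excess $-q_{ij}/h$. All other rows of (2.1) and (2.2) are satisfied.*

**Proof:** The slack of a row at $x^0$ is an average of $m$ nonnegative integers, so it is zero or at least $1/m$. Passing to $y$ changes it by at most $\|q\|/h\le1/m$. It therefore suffices to determine the rows that are tight at every $M_v$.

No degree constraint, capacity constraint or row with $T\ne\emptyset$ has this property. The sign constraints that have it are those of the edges of $F$. The row of a single node reads $0\le0$. The row of $W_I$ is tight at every $M_v$, and $\zeta(E(W_I))=q(I)$.

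Conversely, let $|W|\ge3$ and let the row of $W$ be tight at every $M_v$. For $v\in W$ the matching $M_v$ then matches $W-v$ within $W$, so no edge of $M_v$ leaves $W$.

Suppose $W$ contains a pair $i,i'$. Then $M_i$ gives $r_2\in W$ and $M_{i'}$ gives $r_1\in W$. Using $M_i$ once more gives $r_0\in W$.

Suppose $W$ contains no such pair. Each $M_r$ with $r\in R$ has an edge inside $W$, and this must be a core edge. So again $R\subseteq W$.

In both cases $M_{r_0}$ shows that no edge $ii'$ leaves $W$. Hence $W=W_I$ for some $I$. ∎

Every $W_I$ induces a factor-critical graph, as the matchings $M_v$ show. In $G_3(F)$ this graph is a triangle with open ears and chords, so it is 2-connected. In $G_1(F)$ the core node is adjacent to all other nodes. Consequently:

(2.4) *In $G_3(F)$ the row of every $W_I$ is a facet. In $G_1(F)$ it is a facet exactly when $I$ is nonempty and connected in $F$.*

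We use the following consequence of the PCP theorem. Here $\alpha(H)$ is the size of a largest stable set of $H$.

**Lemma 2.2:** *There is a rational $\gamma\in(0,\frac13)$ such that it is NP-hard to distinguish the following two cases for 7-regular graphs $H$ on $N$ nodes:*

*(A) $H$ is 3-colourable, and hence $\alpha(H)\ge N/3$;*

*(B) $\alpha(H)\le(\frac13-\gamma)N$.*

**Proof:** By [4], which builds on [16], there is $\psi>0$ for which it is NP-hard to distinguish 3-colourable 5-regular graphs $H_0$ from those in which every 3-colouring leaves at least a fraction $\psi$ of the edges monochromatic.

Let $H_0$ have $N/3$ nodes and let $H$ be its Cartesian product with a triangle. If $H_0$ is 3-colourable, so is $H$. A stable set $I$ of $H$ is a proper 3-colouring of $|I|$ nodes of $H_0$. Any extension of this colouring has at most $5(N/3-|I|)$ monochromatic edges out of $5N/6$. Hence we can take $\gamma=\psi/6$. ∎

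**Theorem 2.3:** *For the primitive system of the matching polytope, with $m\ge3$ and $y\ge0$, tolerance identification is polynomial with loss $(m-1)/2$. For some $c>0$ it is NP-hard with loss $cm$, even if $y$ satisfies (2.1). The reduction works for any $h\ge m^2$.*

**Proof:** The first assertion follows from Proposition 1.1.

For the second, let $H$ be as in Lemma 2.2. We construct a graph $F$ with node weights $w$ as follows.

- Give each node of $H$ the weight $-1$.
- Replace each edge of $H$ by a path with three inner nodes, of weights $-5,6,-5$.
- Add a hub of weight $(\frac23+\gamma)N-\frac72N$, adjacent to all nodes of $H$.

Let $I$ be connected in $F$ and let $U$ be the set of nodes of $H$ in $I$. If $I$ lies in the interior of a single path, then $w(I)\le6$. Otherwise the interior of a path contributes at most 1 to $w(I)$ if the path has an end in $U$, and nothing if it has not.

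*Case 1: $I$ avoids the hub and $U\ne\emptyset$.* Let $g$ be the number of paths that lie entirely in $I$. Connectivity gives $g\ge|U|-1$. The interior of each such path contributes $-4$, and at most $7|U|-2g$ other paths meet $U$. Thus
$$w(I)\le-|U|-4g+7|U|-2g\le6.$$

*Case 2: $I$ contains the hub.* The number of edges of $H$ missed by $U$, plus $|U|$, is at least the size $N-\alpha(H)$ of a minimum node cover. Hence
$$w(I)\le\alpha(H)-(\tfrac13-\gamma)N.$$
Equality is attained by taking for $U$ a minimum cover and joining each node of weight 6 to one end of its path that lies in $U$.

So the maximum weight of a connected set is at least $\gamma N$ in case (A) and at most 6 in case (B).

We apply Lemma 2.1 to $G_1(F)$ with $q_i=w_i/6$ and $q_{ij}=0$. Here $m=23N+3$ and $\|q\|\le m$. The point $y$ satisfies (2.1). By (2.4), the largest excess of a facet is at least $\gamma N/(6h)$ in case (A) and at most $1/h$ in case (B). ∎

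**Remark 2.4:** At a point satisfying (2.1), a most violated inequality (2.2) can be found in polynomial time [15]. Theorem 2.3 shows that finding a most violated *facet* is NP-hard, even within a factor $cm$. Here the difficulty is caused by removing the redundant rows.

## 3. THE OPTIMAL LOSS FOR b-MATCHING.

We now keep all rows of (2.1) and (2.2), and allow $y$ to be arbitrary. The upper bound is the argument of [14, Section 4] with a closer count.

**Proposition 3.1:** *For all $d$ and $u$, tolerance identification for (2.1), (2.2) is polynomial with loss $1+(n+m)/2$.*

**Proof:** Check (2.1) directly. We may then assume that the numbers $y_e$, $t_e=u_e-y_e$ and $s_v=d_v-y(\delta(v))$ are all at least $-1/h$. Twice the excess of (2.2) equals

$$1-\bigl[\,y(\delta(W)\setminus T)+t(T)+s(W)\,\bigr].\tag{3.1}$$

Add $1/h$ to every $y_e$, $t_e$ and $s_v$, and use the resulting nonnegative numbers as capacities in the auxiliary graph of [15]. An odd cut containing both edges that belong to one $e$ has capacity at least $u_e\ge1$. The other odd cuts correspond to the pairs $(W,T)$ of (2.2). Their capacity is the bracket in (3.1) plus $(|W|+|\delta(W)|)/h$.

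By comparing a minimum odd cut with $1-2/h$, we thus find a row (2.2) of excess greater than

$$\bigl(1+\tfrac12|W|+\tfrac12|\delta(W)|\bigr)/h,\tag{3.2}$$

or prove that none exists. The quantity (3.2) lies between $1/h$ and $(1+(n+m)/2)/h$. ∎

**Theorem 3.2:** *For some $c>0$, tolerance identification for (2.1), (2.2) is NP-hard with loss $c(n+m)$. The reduction works for any $h\ge3m^2$.*

**Proof:** Let $H$ be as in Lemma 2.2 and let $e(I)$ be the number of its edges inside $I$. Deleting one end of each such edge leaves a stable set. Hence the maximum of $|I|-e(I)$ is $\alpha(H)$.

Apply Lemma 2.1 to $G_3(H)$ with
$$q(I)=|I|-e(I)-(\tfrac13-\gamma)N.$$
We have $\|q\|\le3m$ and $n+m=\frac{17}2N+6$. In case (A) some excess is at least $\gamma N/h$. In case (B) every excess is at most $1/h$. ∎

To determine the constant we use the following theorem of Khot, Kindler, Mossel and O'Donnell [9], which relies on [12]. We have replaced their edge weights by multiplicities, after rounding.

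(3.3) *Assume the Unique Games Conjecture. For every sufficiently small rational $\beta>0$, it is NP-hard to distinguish loopless multigraphs having a cut that misses at most a fraction $\beta$ of the edges from those in which every cut misses more than a fraction $\sqrt\beta/2$.*

**Theorem 3.3:** *Assume the Unique Games Conjecture. For every fixed $\eta\in(0,\frac12)$, tolerance identification for (2.1), (2.2) is NP-hard with loss $(\frac12-\eta)(n+m)$. Here $h$ is part of the input.*

**Proof:** We may take $\eta$ rational. Fix an integer $B\ge19/\eta$, and fix $\beta$ so small that (3.3) applies and

$$\beta+\frac{2\beta}{\eta}\Bigl(1+\ln\frac1\beta\Bigr)\le\frac{\sqrt\beta}2.\tag{3.4}$$

Let $H=(V,E)$ be a loopless multigraph without isolated nodes. Let $\mu_v$ be the degree of $v$, so that $\mu(V)=2|E|$. Suppose that some cut misses at most $\beta|E|$ edges. We show that an algorithm with the stated loss yields, in polynomial time, a cut missing at most $\sqrt\beta\,|E|/2$ edges. This distinguishes the two cases of (3.3).

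The proof has two steps: we first obtain a good partial cut of any node set $U$, and then iterate.

*Step 1.* Let $\emptyset\ne U\subseteq V$ and put $\lambda=\eta\mu(U)/(\beta\mu(V))$. We shall find $\sigma:U\to\{0,1,-1\}$, with nonempty support $X$, such that

$$\sum_{vw\in E(U)}|\sigma_v+\sigma_w|<\mu(X)/\lambda.\tag{3.5}$$

For each $v\in U$, the graph $F$ has a class $C_v^+$ of $B\mu_v$ nodes and a class $C_v^-$ of $B$ nodes. Its edges and their coefficients $q_{ij}$ are the following.

- Every node of $C_v^+$ is joined to every node of $C_v^-$, with coefficient $-1$.
- The nodes of each class are joined by a path whose edges have coefficient $B^2\mu(U)$.
- For adjacent $v,w\in U$, one edge joins $C_v^+$ to $C_w^-$ and one joins $C_v^-$ to $C_w^+$. We call these edges *links*. Each has coefficient $B^2\lambda$ times the multiplicity of $vw$.

Define
$$q(I)=-\tfrac12\sum_{ij\in\delta_F(I)}q_{ij}.$$
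This function has the form (2.3), with the given $q_{ij}$, with $q_i=-\frac12\sum_jq_{ij}$ and with $q_0=0$.

The graph $F$ has $k\le2B\mu(U)$ nodes and at most $B^2\mu(U)+k+\mu(U)$ edges. For $G_3(F)$ this gives

$$n+m=|E(F)|+5k+6\le(B^2+19B)\mu(U)\le(1+\eta)B^2\mu(U).$$

Take a cut of $H$ that misses at most $\beta|E|$ edges. Let $I$ consist of the classes $C_v^+$ for $v\in U$ on one side and the classes $C_v^-$ for $v\in U$ on the other. Then $\delta_F(I)$ contains all edges of coefficient $-1$ and no path edge. It contains links only for edges of $H$ missed by the cut. Hence

$$q(I)\ge\tfrac12B^2\bigl(\mu(U)-2\lambda\beta|E|\bigr)=\tfrac12(1-\eta)B^2\mu(U)>(\tfrac12-\eta)(n+m).$$

Run the algorithm on the point $y$ of Lemma 2.1, with $h=\lceil m\|q\|\rceil$. By the last inequality it must return a row of excess greater than $1/h$. Since all $q_{ij}\ge-1$, this is the row of some $W_J$ with $q(J)>1$.

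The negative coefficients $q_{ij}$ sum to $-B^2\mu(U)$. So $\delta_F(J)$ contains no path edge, and $J$ is a union of classes. Let $\xi_v^\pm\in\{0,1\}$ indicate whether $C_v^\pm\subseteq J$, and put $\sigma_v=\xi_v^+-\xi_v^-$. Since
$$|\sigma_v+\sigma_w|\le|\xi_v^+-\xi_w^-|+|\xi_w^+-\xi_v^-|,$$
we obtain
$$0<2q(J)/B^2\le\mu(X)-\lambda\sum_{vw\in E(U)}|\sigma_v+\sigma_w|.$$
This proves (3.5) and shows that $X\ne\emptyset$.

*Step 2.* Start with $U_1=V$. As long as $\mu(U_j)\ge\beta\mu(V)$, apply Step 1 to $U_j$. Place the nodes of the support $X_j$ on the two sides of a cut according to their signs, and put $U_{j+1}=U_j\setminus X_j$. At the end, place the remaining nodes arbitrarily.

The remaining nodes span at most $\beta|E|$ edges. Any other edge missed by the final cut contributes at least 1 to the left side of (3.5) in the first round that places one of its ends. The number of missed edges is therefore at most

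$$\beta|E|+\frac{2\beta|E|}{\eta}\sum_j\frac{\mu(X_j)}{\mu(U_j)}.$$

The last term of the sum is at most 1. Each earlier term is at most $\ln(\mu(U_j)/\mu(U_{j+1}))$. So the sum is at most $1+\ln(1/\beta)$, and the theorem follows from (3.4). ∎

**Remark 3.4:** By (2.4), Theorems 3.2 and 3.3 hold for every subsystem of (2.1), (2.2) that contains the primitive system. Lemma 2.1 also remains true if further edges are added with value zero. Hence Step 1 is NP-hard on complete graphs as well, where the row of every odd set with at least three nodes is a facet.

**Remark 3.5:** Suppose that there are no capacities, all odd-set rows are kept, and $y\ge0$. Then $d(W)/2-y(E(W))$ is submodular and can be minimized over the sets with $d(W)$ odd in polynomial time [7, Section 10.4]. So loss 1 is attainable. Sections 2 and 3 show that either dropping the redundant rows or admitting values $-1/h$ makes a linear loss unavoidable, unless P = NP.

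## 4. THE RELAXED MATCHING PROGRAM.

Let $Ax\le b$ be the system (2.1), (2.2), and let $z$ be the optimal value of (P1). We consider the program called (P9h) in [14], for a general objective function:

$$z_h=\max\{px\mid Ax\le b+\tfrac1h\mathbf 1\}.\tag{P2}$$

We call $g_h=z_h-z$ its *gain*.

The fractional chromatic number $\chi^*(F)$ is the least total weight of a nonnegative combination of stable sets that covers each node of $F$ exactly once. By duality it is the maximum of $\sum_iw_i$ over the *fractional cliques*, that is, the vectors $w\ge0$ with $w(I)\le1$ for all stable sets $I$.

**Lemma 4.1:** *Let $G$ be a subgraph of $G_1(F)$ or $G_3(F)$ that contains $F$ and all edges $ii'$. Let $w$ be a fractional clique of $F$. Let $\zeta$ be $w_i$ on $ii'$, $-1$ on the edges of $F$, and zero elsewhere. Then $x+\zeta/h$ is feasible for (P2) for every matching $x$ and every $h\ge1$.*

**Proof:** Since $0\le w_i\le1$, the relaxed rows (2.1) hold. For a node set $W$ let $I=\{i\mid i,i'\in W\}$. Deleting one end of each of the $e(I)$ edges of $F$ inside $I$ leaves a stable set. Thus
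$$\zeta(E(W))\le w(I)-e(I)\le1,$$
and the relaxed row of $W$ holds. Finally, each edge of $T$ adds at most 2 to the left side of (2.2) and exactly 2 to the right side. ∎

**Theorem 4.2:** *For every graph $F$ on $k\ge1$ nodes there is a matching problem on $2k+1$ nodes, with zero-one profits, such that*
$$z_h=k+\chi^*(F)/h\qquad\text{for all }h\ge1.$$

**Proof:** Delete from $G_1(F)$ the edges at the core node. Give profit 1 to the edges $ii'$ and profit 0 to the edges of $F$.

For stable $I$, the relaxed row of $W_I$ reads
$$\sum_{i\in I}x_{ii'}\le|I|+1/h.$$
Combining these rows with the weights of an optimal fractional colouring gives $z_h\le k+\chi^*(F)/h$. Lemma 4.1, applied to the matching formed by all edges $ii'$ and an optimal fractional clique, gives the reverse inequality. ∎

This proof uses redundant rows. The next theorem does not need them, and it also settles the approximability of the gain up to a constant factor. To *approximate the gain within $\rho$* means to compute a number between $g_h$ and $\rho g_h$.

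**Theorem 4.3:**

*(i) For every fixed $h\ge1$, problem (P2) is NP-hard.*

*(ii) For some $c>0$ it is NP-hard to approximate the gain within $c(n+m)$. The reduction works for any $h\ge3m^2$.*

*(iii) For all $d$, $u$, $p$ and $h$, the gain can be approximated within $1+(n+m)/2$ in polynomial time.*

*Parts (i) and (ii) hold for ordinary matchings with profits in $\{0,1,3\}$. They remain true for every subsystem of (2.1), (2.2) that contains the primitive system.*

**Proof:** Let $H$ be as in Lemma 2.2 and write $\alpha=\alpha(H)$. In $G_3(H)$ give profit 3 to the core edges, profit 0 to the edges of $H$, and profit 1 to all others. A matching has at most $N+1$ edges, at most one of which lies in the core. Hence $z=N+3$, and every $M_v$ is optimal.

In case (A), add the relaxed rows of $W_I$ for the three colour classes $I$. These rows are facets by (2.4). Their sum is $px\le N+3+3/h$, so
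$$g_h\le3/h.$$

In case (B), apply Lemma 4.1 to $M_{r_0}$ and $w_i=1/\alpha$. This gives
$$g_h\ge\frac N{\alpha h}\ge\frac3{(1-3\gamma)h},$$
and (i) follows.

If $h\ge3m^2$, we can instead apply Lemma 2.1 with $q(I)=|I|-e(I)-\alpha$. Since $q(I)\le0$ for all $I$, the point $y$ is feasible for (P2). Its profit is $N+3+(N-3\alpha)/h$. Hence $g_h\ge3\gamma N/h$ in case (B), and (ii) follows.

For (iii), let $Q$ be the polytope obtained by relaxing (2.1) by $1/h$ and each row (2.2) by the amount (3.2). The proof of Proposition 3.1 is an exact polynomial separation algorithm for $Q$. So $\max\{px\mid x\in Q\}$ can be computed in polynomial time [7, Theorem 6.4.9].

Let $f(\varepsilon)$ be the gain when all rows are relaxed by $\varepsilon$, and let $\rho=1+(n+m)/2$. The function $f$ is concave and $f(0)=0$. Therefore
$$g_h\le\max\{px\mid x\in Q\}-z\le f(\rho/h)\le\rho g_h.$$
Since $z$ is computable in polynomial time, (iii) follows. ∎

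**Remark 4.4:** The profits in [14] are positive. Feasible points of (P2) in our instances satisfy $-1\le x_e\le5$. Replacing $p$ by $hn^2p+\mathbf 1$ therefore gives a gain within $10n$ of $hn^2g_h$, and both gaps persist. So for the full system, (i) and (ii) also hold with positive profits.

**Remark 4.5:** The scaling of the rows matters. For the matching polytope of a simple graph, the point with all components $1/(2m)$ has slack $j/(2m)$ in each primitive row, where $j$ is an integer depending on the row and $1\le j\le m^2$. If each row is multiplied by $(m^2)!/j$, all slacks become equal. The relaxed polytope is then a homothetic copy of $P_I$, and the difficulties above disappear. Our results apply to the coprime form of the inequalities, which is the form used by Edmonds and in Section 4 of [14].
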